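# When influence networks can be ranked: a Gaussian-or-cyclic dichotomy for large crowds

Claude

*Autonomous unpublished manuscript*

**Research on the wisdom of crowds often judges one influence network against another by how often its collective estimate lands closer to the truth. We determine when this comparison can rank the networks of a large group. Initial estimates are independent and identically distributed, with a density that belongs to $L^p$ for some $p>1$ and is bounded away from zero near the truth. No symmetry, unbiasedness or moments are assumed. If the estimates are normal, networks are ordered by the sum of their squared influence weights, and equal influence beats every other network. If they are not normal, then in every sufficiently large group, any network with positive weights can be turned into any other by finitely many changes, each of which improves the collective estimate with probability greater than one half. Such a group has no unbeaten network, and no nonconstant index of centralization agrees with the comparison, even an index tailored to the task.**

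## 1 Introduction

Averaging many judgments can give a remarkably accurate estimate (Galton, 1907). When people communicate first, standard models replace the simple average by a weighted one, whose weights record each person's influence (DeGroot, 1974). Golub and Jackson (2010) showed that a growing, unbiased crowd converges to the truth exactly when its largest weight vanishes. Experiments have been less clear, finding that communication sometimes harms a crowd and sometimes helps it (Lorenz et al., 2011; Becker et al., 2017).

Almaatouq et al. (2020) proposed that the distribution of the initial estimates, which they call the *estimation context*, explains this disagreement. They studied the probability that a network with one central agent lands closer to the truth than the simple average. They proved that it tends to one for sufficiently heavy tails, and found in experimental data that departures from normality predict improvement. Becker et al. (2020) related the same probability to the share of people on the truth side of the mean. This work suggests a program: identify the context, then choose the network that suits it.

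The program presupposes that, within one context, some networks are better than others. That is not automatic. The criterion is Pitman's (1937) measure of closeness, which need not be transitive (Keating et al., 1993; see Liu and Zhou, 2026, for recent multivariate examples). Nevertheless, closest estimators do exist among equivariant rules in univariate location and scale models (Ghosh and Sen, 1989; Zhou and Nayak, 2012). The simple average is also closest among weighted averages of two symmetric observations (Jafari Jozani et al., 2012). In spatial voting, by contrast, majority cycles cover the whole space unless restrictive conditions hold (Schofield, 1978; McKelvey, 1979). Those theorems do not say which crowds meet the conditions, and independent, interchangeable agents form a very special electorate.

Here we ask *in which estimation contexts influence networks can be ranked*. For large groups, and under a mild condition on the density, the answer is the normal context and no other. In every other context, each network lies on a cycle of improvements with each other network. The boundary is therefore normality itself, and it does not matter whether the tails are heavy or light.

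## 2 Theoretical Model

A group of $n$ agents estimates an unknown quantity $\theta$. The initial estimates $a_1,\dots,a_n$ are independent and identically distributed. The errors $X_i=a_i-\theta$ have law $F$ and density $f$. Our main result uses the following regularity condition.

**(R)** $f\in L^{p_0}(\mathbb R)$ for some $p_0>1$, and $f$ is bounded away from zero on a neighborhood of $0$.

Every bounded density that is continuous and positive at the truth satisfies (R). The estimates may be biased or skewed, and their mean may be infinite.

We identify a *network* with its vector of influence weights $w=(w_1,\dots,w_n)$, whose entries are positive and sum to one. These are exactly the consensus weights of strongly connected, aperiodic DeGroot networks. The weights do not depend on the estimates, and the collective estimate is $w\cdot a$. Equal influence is $u=(1/n,\dots,1/n)$.

For two networks, put
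$$
\Omega_n(w',w)=\mathbb P\big[\,|w'\cdot a-\theta|<|w\cdot a-\theta|\,\big].
$$
The outcome studied by Almaatouq et al. (2020) is $\Omega_n(w(\omega),u)$, where $w(\omega)=\omega e_1+(1-\omega)u$ and $e_i$ is the $i$-th coordinate vector.

We say that $w'$ *beats* $w$ if $\Omega_n(w',w)>1/2$. A *chain* from $w$ to $w'$ is a finite sequence of networks that starts at $w$ and ends at $w'$, in which each network beats its predecessor.

## 3 Results

**The dichotomy.** Our main result describes the whole comparison. All proofs are in the Supplementary Information (SI).

**Theorem 1.** *Assume (R).*

1. *If $F$ is normal, with any mean, then for every $n$ the network $w'$ beats $w$ if and only if $\sum_i (w_i')^2<\sum_i w_i^2$.*
2. *If $F$ is not normal, there is $n_0=n_0(F)$ such that, for every $n\ge n_0$ and every two networks $w,w'$, there is a chain from $w$ to $w'$.*

In the second case, improvements lead from equal influence to a near dictatorship and back again. Several natural properties therefore characterize the normal law.

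**Corollary 2.** *Under (R), each of the following holds for infinitely many $n$ if and only if $F$ is normal:*

- *no network beats equal influence;*
- *some network is beaten by no other;*
- *the relation "beats" has no cycles;*
- *there is a nonconstant function $C$ of the network such that $C(w')\le C(w)$ whenever $w'$ beats $w$.*

The function $C$ may depend on $n$, on $F$ and on the truth. The last item thus covers Freeman centralization, the Gini coefficient, entropy and every expected loss that is not constant.

**Contexts with the truth outside the range of estimates.** Condition (R) fails if every agent errs in the same direction. That case also has a complete answer for large groups.

**Proposition 3.** *Suppose that $F$ has a density and $\mathbb P[X_1>0]\in\{0,1\}$. If $F$ is symmetric about some point, then $\Omega_n(w',w)=1/2$ for all $w\ne w'$. Otherwise the conclusion of Theorem 1(2) holds.*

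Theorem 1 and Proposition 3 together cover the four families analyzed by Almaatouq et al. (2020): Pareto, log-Laplace, log-normal and folded Gaussian. All four are cyclic in large groups, for all parameter values and every $\theta>0$.

For a small example, take $n=3$ and standard exponential errors. Moving a little weight to one agent, equally from the other two, wins with probability $\mathbb P[2X_1<X_2+X_3]=5/9$. Doing this for each agent in turn restores the original network.

**The size of the improvements.** Theorem 1 does not bound the winning margins. In skewed contexts with overestimation they can be large. Call a step from $w$ to $w+t(e_i-u)$, with $t>0$, a *promotion*.

**Proposition 4.** *Suppose that $F$ has a density, $\mathbb E\max(-X_1,0)<\infty$ and $\mathbb EX_1\in(0,\infty]$. Put $\varphi=\mathbb P[X_1<\mathbb EX_1]$, and let $1/2\le q<\varphi$.*

1. *There is $\eta>0$ such that any two networks whose weights are all below $\eta$ are joined by a chain of promotions, each winning with probability greater than $q$.*
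2. *If $\mathbb EX_1=\infty$, then for each $\eta\in(0,1)$ and all large $n$, the same holds for any two networks whose weights all exceed $\eta/n$.*

Here $\varphi$ is the population version of the statistic of Becker et al. (2020). For log-normal estimates with shape parameter $\sigma$, it equals $\Phi(\sigma/2)$, where $\Phi$ is the standard normal distribution function.

For Pareto estimates with shape $\sigma>1$, which have infinite mean, Almaatouq et al. (2020) showed that $w(\omega)$ beats $u$ with probability tending to one. Part 2 shows that a chain leads back from $w(\omega)$ to $u$, with every step also winning with probability tending to one.

**Why fixed weights can exploit non-normality.** A median adapts to the sample, whereas a network fixes its weights in advance. Even so, a win for the median implies a win for some network.

**Proposition 5.** *Let $F$ have a density. Let $T:\mathbb R^n\to\mathbb R$ be a Borel function with $T(\alpha x+\beta\mathbf 1)=\alpha T(x)+\beta$ for all $\alpha\ne0$ and all $\beta$. If $T(a)$ is closer to $\theta$ than the simple average with probability greater than $1/2$, then some network beats equal influence.*

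**The group size must depend on the context.** Fix $n$. Let the estimates be standard exponential, and let $\theta$ be the median of their average. Then (R) holds.

A network $w\ne u$ can be closer than $u$ only when $(w-u)\cdot a$ and $u\cdot a-\theta$ have opposite signs. The first sign is a function of $a/\sum_i a_i$, which is independent of $\sum_i a_i$. The second sign is a fair coin. Hence $\Omega_n(w,u)\le1/2$ for every $w$, so no universal $n_0$ is possible in Theorem 1.

## 4 Discussion

Earlier work argued that the best influence structure depends on the context. Under (R), and for large groups, our result goes further: unless the estimates are exactly normal, there is no best structure even within one context.

This does not contradict comparisons against a fixed baseline. It shows that such comparisons cannot be assembled into a ranking. An organization that adopts any proposed network that wins most head-to-head trials can be led to any network at all. To obtain a ranking it must choose a criterion, such as an expected loss, and accept that it will sometimes prefer a network that loses most trials.

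Our analysis has limits. The threshold $n_0$ is not explicit, and we do not bound the length of the chains. Outside the setting of Proposition 4, the margins may be very small. We also keep two assumptions of the original model: the estimates are independent and identically distributed, and influence is unrelated to them. Correlations between influence and accuracy, of the kind reported by Becker et al. (2017), are not covered.

## Materials and Methods

**Outline of the proof.** Making two weights more equal always wins under (R), so it suffices to climb from equal influence to a near dictatorship.

Suppose that some redistribution among equally weighted agents does not tie. Its permuted copies then generate local cycles, which allow movement in every direction. This mechanism is due to Schofield (1978). The injectivity of the hemispherical transform (Funk, 1916; Rubin, 1999) lets us detect such a redistribution using nonlinear statistics of the sample. The main work is to construct these statistics for every non-normal law, along an entire path of networks.

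The path has two legs. The first nearly silences a fixed number of agents. On the second, those agents supply the local cycles while the remaining weight concentrates on one person.

Our regression lemma is a variant of the characterizations of Kagan et al. (1965), Bondesson (1973), and Kagan and Zinger (1973). Our conditioning argument is a form of the Gibbs conditioning principle (Csiszár, 1984). We prove the versions that we need.

**Results quoted without proof.** Besides textbook facts, we use two theorems on sums $S_N=X_1+\dots+X_N$ of independent, identically distributed variables.

- *Cramér's theorem*, which needs no moment assumption (Cerf and Petit, 2011):
$$N^{-1}\log\mathbb P[S_N\ge0]\to\log\inf_{s\ge0}\mathbb Ee^{sX_1}.$$
- *The Edgeworth expansion* (Feller, 1971, §XVI.4). For a nonlattice law with mean zero, variance $\sigma^2$ and finite third moment $\mu_3$,
$$\mathbb P[S_N\le0]=\frac12+\frac{\mu_3}{6\sigma^3\sqrt{2\pi N}}+o(N^{-1/2}).$$

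# Supplementary Information

Section S1 reduces the construction of chains to a local condition. Section S2 collects facts about distributions. Section S3 verifies the local condition along the two legs of our path. Section S4 proves the results of the main text.

**Preliminary notation.** Throughout, $F$ has a density. We write $X=(X_1,\dots,X_n)$ and $S_j=X_1+\dots+X_j$, and $\mathbf 1^\perp$ for the space of vectors with zero sum. A law is *symmetric* if it is symmetric about some point.

Let $\mathcal G_j$ be the set of bounded Borel functions $G:\mathbb R^j\to\mathbb R$ such that
$$G(\alpha x+\beta\mathbf 1)=\operatorname{sgn}(\alpha)\,G(x)\qquad(\alpha\neq0,\ \beta\in\mathbb R).$$
Inside an expectation, $G$ stands for $G(X_1,\dots,X_j)$. If $F$ is symmetric, then $\mathbb EG=0$ for every $G\in\mathcal G_j$. Unspecified constants are positive and may change from line to line.

## S1 Comparing networks

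### S1.1 A sign correlation

For nonzero $m,v\in\mathbb R^n$, define
$$B(m,v)=\mathbb E[\operatorname{sgn}(m\cdot X)\operatorname{sgn}(v\cdot X)].$$
Hyperplanes have probability zero, so $B$ is continuous. It is odd in $v$. It is unchanged by positive rescaling of either argument, and by applying the same permutation to both.

For distinct networks, put $m=(w+w')/2$ and $v=w'-w$. Since $(w'\cdot X)^2-(w\cdot X)^2=2(m\cdot X)(v\cdot X)$,
$$\Omega_n(w',w)=\tfrac12-\tfrac12B(m,v).\tag{S.1}$$

Suppose that $(A,D)$ and $(A,-D)$ have the same law, and that $A+\gamma D\neq0$ almost surely. Averaging over the sign of $D$ gives
$$\mathbb E[\operatorname{sgn}(A+\gamma D)\operatorname{sgn}D]=\operatorname{sgn}(\gamma)\,\mathbb P[|A|<|\gamma D|].\tag{S.2}$$

**Lemma S1.** *Assume (R). Suppose that $w'$ arises from $w$ by moving a positive amount of weight from agent $i$ to agent $j$, and that $w_i'\ge w_j'$. Then $w'$ beats $w$.*

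*Proof.* Put $D=X_i-X_j$. Then $m\cdot X=A+\gamma D$, where $\gamma=(m_i-m_j)/2>0$ and $A$ is unchanged by exchanging $X_i$ and $X_j$. Also, $v\cdot X$ is a negative multiple of $D$. By (S.2), $B(m,v)=-\mathbb P[|A|<\gamma|D|]$.

This event is an open cone containing $e_i-e_j$. By (R), $X$ has positive density near the origin, so the event has positive probability. ∎

### S1.2 Local cycles

Let $m$ be a nonzero vector with nonnegative entries.

- Call $m$ *free* if $B(m,v)\ne0$ for some nonzero $v$ whose entries sum to zero over each level set of $m$.
- Call $m$ *unstable* if there are finitely many $v^1,\dots,v^L\in\mathbf 1^\perp$, all with $B(m,v^l)<0$, whose nonnegative combinations exhaust $\mathbf 1^\perp$.

Both properties are invariant under rescaling $m$. By continuity of $B$, instability is an open condition.

**Lemma S2.** *Every free vector is unstable. Any two networks in a connected set of unstable networks are joined by a chain.*

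*Proof.* Let $m$ be free. Changing the sign of $v$ if necessary, assume $B(m,v)<0$. Let $\Pi$ be the group of permutations that fix $m$. Then $B(m,\pi v)<0$ for every $\pi\in\Pi$, and $\sum_{\pi\in\Pi}\pi v=0$.

For $z\in\mathbf 1^\perp$ and small $\delta>0$, continuity gives $B(m,v+\delta z)<0$. Moreover,
$$\delta z=(v+\delta z)+\sum_{\pi\ne\mathrm{id}}\pi v.$$
Letting $z$ run through a basis of $\mathbf 1^\perp$ and its negatives shows that $m$ is unstable.

Now let $w$ be an unstable network, with directions $v^1,\dots,v^L$. On a small ball of networks around $w$, all the functions $B(\cdot,v^l)$ are negative. Every $z\in\mathbf 1^\perp$ can be written as $\sum_l t_lv^l$ with $t_l\ge0$ and $\sum_lt_l\le C|z|$.

We can therefore pass between any two points of a smaller ball by steps $t_lv^l$, without leaving the first ball. Each nonzero step wins by (S.1). Thus mutual reachability has open equivalence classes among unstable networks, and a connected set lies in a single class. ∎

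### S1.3 Detecting freeness with nonlinear statistics

**Lemma S3.** *Partition the agents into blocks, on each of which $m$ is constant. Let $G:\mathbb R^n\to\mathbb R$ be bounded and Borel, with $G(\alpha x)=\operatorname{sgn}(\alpha)G(x)$ for $\alpha\ne0$. Suppose that $G$ is unchanged when a constant is added to all coordinates in any one block. If $\mathbb E[\operatorname{sgn}(m\cdot X)G(X)]\ne0$, then $m$ is free.*

*Proof.* Let $W$ be the space of vectors with zero sum on every block. Then $G$ is an odd function of the direction $y$ of the orthogonal projection of $X$ onto $W$. (If $W=\{0\}$, then $G=0$.) Define a signed measure on the unit sphere of $W$ by
$$\nu(\cdot)=\mathbb E[\operatorname{sgn}(m\cdot X);\,y\in\cdot\,].$$

Suppose that $m$ is not free. Then $\int\operatorname{sgn}(v\cdot y)\,d\nu=0$ for all $v\in W$. Average this over a Gaussian vector $v$ in $W$ with mean $sz$ and identity covariance. We obtain
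$$\int\big(2\Phi(s\,z\cdot y)-1\big)\,d\nu(y)=0\qquad(s\in\mathbb R,\ z\in W).$$
Every odd Taylor coefficient of the entire function $2\Phi-1$ is nonzero. Hence $\int(z\cdot y)^d\,d\nu=0$ for all odd $d$.

The $d$-th powers of linear forms span the homogeneous polynomials of degree $d$. So the odd part of $\nu$ annihilates all polynomials, and therefore vanishes. This gives $\int G\,d\nu=0$, a contradiction. ∎

## S2 Facts about the estimation context

### S2.1 Estimating the center and the orientation

Let $Q$ be the quantile function of $F$. Call $p\in(0,1/2]$ *regular* if $Q$ is continuous at $p$ and at $1-p$. All but countably many $p$ are regular.

For $x\in\mathbb R^N$ with order statistics $x_{(1)}\le\dots\le x_{(N)}$, put
$$T_p(x)=\tfrac12\big(x_{(\lceil pN\rceil)}+x_{(N+1-\lceil pN\rceil)}\big),\qquad \tau_p=\tfrac12\big(Q(p)+Q(1-p)\big).$$
The statistic $T_p$ commutes with all affine maps. For regular $p$ and fixed $\epsilon>0$, Hoeffding's inequality shows that $\mathbb P[|T_p-\tau_p|>\epsilon]$ is exponentially small in $N$.

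**Lemma S4.** *If $F$ is not symmetric, there are $O_N\in\mathcal G_N$, with values in $\{-1,0,1\}$, such that $\mathbb P[O_N\ne1]$ is exponentially small in $N$.*

*Proof.* If $\tau_p$ were the same for all regular $p$, then $F$ would be symmetric. Choose regular $p,p'$ with $\tau_p>\tau_{p'}$, and set $O_N=\operatorname{sgn}(T_p-T_{p'})$. ∎

### S2.2 A regression lemma

When $\mathbb E|X_1|<\infty$, define a scale estimate on $\mathbb R^{2l}$ by
$$\hat s(x)=\frac{1}{l\,\mathbb E|X_1-X_2|}\sum_{i=1}^l|x_{2i}-x_{2i-1}|.$$
On an independent sample from $F$, it tends to $1$ in probability as $l\to\infty$. Statistics that divide by $\hat s$ are set to zero where $\hat s=0$.

**Lemma S5.** *Let $F$ have mean zero.*

*(a) Suppose that, for some real $\kappa$,*
$$\mathbb E\big[(S_3-i\kappa V)e^{iV}\big]=0\quad\text{whenever }V=t_1X_1+t_2X_2+t_3X_3,\ \ t_1+t_2+t_3=0.$$
*If $\kappa=0$, then $F$ is normal. Otherwise $X_1/\kappa$ is a centered gamma variable.*

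*(b) Suppose that $F$ has finite variance and $\mathbb E[S_jG]=0$ for all $j$ and all $G\in\mathcal G_j$. Then the hypothesis of (a) holds. In particular, $F$ is normal or has a finite, nonzero third moment.*

*Proof.* (a) Let $\hat f$ be the characteristic function of $F$. Near zero, put $\xi(t)=(1-i\kappa t)\hat f'(t)/\hat f(t)$. The hypothesis says that $\xi(t_1)+\xi(t_2)+\xi(t_3)=0$ for small $t_1,t_2,t_3$ with zero sum.

Since $\xi$ is continuous, it is linear near zero, say $\xi(t)=-\gamma t$. The identity $\hat f(-t)=\overline{\hat f(t)}$ makes $\gamma$ real, and $|\hat f(t)|<1$ for $t\neq0$ makes it positive.

Integrating, we find that near zero $\hat f(t)=e^{-\gamma t^2/2}$ if $\kappa=0$. Otherwise,
$$\hat f(t)=(1-i\kappa t)^{-\gamma/\kappa^2}e^{-i\gamma t/\kappa}.$$
These expressions determine the moments of $F$. Normal and gamma laws are determined by their moments.

(b) We first show that $\mathbb E[S_jH]=0$ also for bounded Borel $H$ satisfying $H(\alpha x+\beta\mathbf 1)=H(x)$ for all $\alpha\neq0$ and $\beta$. For symmetric $F$, this follows by reflection. Otherwise, Lemma S4 gives $G_0\in\mathcal G_{j'}$ with $\mathbb EG_0\ne0$. Apply the hypothesis to the product of $H$ and $G_0$, evaluated on disjoint samples. This gives
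$$0=\mathbb E[S_jH]\,\mathbb EG_0+\mathbb EH\;\mathbb E[S_{j'}G_0]=\mathbb E[S_jH]\,\mathbb EG_0,$$
as required.

Now compute $\hat s$ from $2l$ further observations, whose sum is $S'$. Treating the sine and cosine separately, we obtain
$$\mathbb E[S_3e^{iV/\hat s}]+\mathbb E[S'e^{iV/\hat s}]=0.$$
As $l\to\infty$, the first term tends to $\mathbb E[S_3e^{iV}]$.

For the second term, let $h(s)=\mathbb Ee^{iV/s}$ for $s>0$. Write $h(s)-h(1)=(s-1)(h'(1)+\varrho(s))$, where $\varrho$ is bounded and $\varrho(s)\to0$ as $s\to1$. Since $\mathbb ES'=0$, the second term equals
$$\kappa h'(1)+\mathbb E[S'(\hat s-1)\varrho(\hat s)],$$
where
$$\kappa=\mathbb E[S'(\hat s-1)]=\frac{\mathbb E[(X_1+X_2)|X_1-X_2|]}{\mathbb E|X_1-X_2|}.$$
The remainder tends to zero by the Cauchy–Schwarz inequality, because $\mathbb E[S'^2]=O(l)$ and the variables $l(\hat s-1)^2$ are uniformly integrable. Finally, $h'(1)=-\mathbb E[iVe^{iV}]$, which gives the claim. ∎

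### S2.3 Densities of sums

Suppose that $f\in L^{p_0}$. By the Hausdorff–Young inequality, $|\hat f|^r$ is integrable for some integer $r\ge2$. For $N\ge r$, the sum $S_N$ therefore has the continuous density
$$f_N(x)=\frac1{2\pi}\int\hat f(t)^Ne^{-itx}\,dt.$$

Apply Fatou's lemma to
$$\frac{1-|\hat f(t)|^2}{t^2}=\mathbb E\,\frac{1-\cos t(X_1-X_2)}{t^2}.$$
It gives $|\hat f(t)|\le e^{-ct^2}$ on some interval around zero. If the variance is infinite, $c$ can be taken arbitrarily large by shrinking the interval. Outside any such interval, $|\hat f|$ is bounded away from one, so the integral of $|\hat f|^N$ there is exponentially small.

Substituting $t=s/\sqrt N$ and using dominated convergence gives three facts.

**(F1)** The quantity $\sqrt N\sup f_N$ is bounded. It tends to zero if the variance is infinite.

**(F2)** If the mean is zero and the variance is finite, then $\sqrt Nf_N(x)$ converges, for every $x$, to the same positive constant.

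**(F3)** If in addition $f$ is even, then for some $\rho'>0$,
$$N^{3/2}\big(f_N(y-x)-f_N(y+x)\big)=\frac{N^{3/2}}\pi\int\hat f(t)^N\sin(tx)\sin(ty)\,dt\longrightarrow\rho'xy.$$
The left side is at most $C(1+|xy|)$ in absolute value.

## S3 The main propositions

### S3.1 Reducing the influence of a few agents

**Proposition A.** *Assume (R), and suppose that $F$ is not normal. For every $k$ there is $N_0$ such that*
$$(1,\dots,1,c_1,\dots,c_k)\in\mathbb R^{N+k}$$
*is free for all $N\ge N_0$ and all $c\in[0,1]^k$.*

*Proof.* Suppose not. Then there is a sequence of $N\to\infty$, with vectors $c^{(N)}\to c$, along which freeness fails. Let $X_1',\dots,X_k'$ be the errors of the last $k$ agents. Put $Y_N=\sum_ic_i^{(N)}X_i'$ and $Y=\sum_ic_iX_i'$.

Apply Lemma S3, with the first $N$ agents as one block and the others as singletons. It gives
$$\mathbb E[\operatorname{sgn}(S_N+Y_N)\,G]=0\qquad(G\in\mathcal G_j,\ j\le N).\tag{S.3}$$
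We derive a contradiction in each of three exhaustive cases.

#### Case I: mean zero and finite variance

Let $\Psi_N(s)=\mathbb E\operatorname{sgn}(s+S_N)$, so that $\Psi_N'(s)=2f_N(-s)$. By (F1) and (F2), there is $\rho>0$ such that
$$\sqrt N\big(\Psi_N(s)-\Psi_N(0)\big)\to\rho s$$
locally uniformly, and the left side is bounded by $C|s|$. For fixed $G\in\mathcal G_j$, it follows that
$$\sqrt N\operatorname{Cov}\big(\operatorname{sgn}(S_N+Y_N),G\big)=\sqrt N\operatorname{Cov}\big(\Psi_{N-j}(S_j+Y_N),G\big)\to\rho\,\mathbb E[S_jG].$$
Put $A_N=\sqrt N\,\mathbb E\operatorname{sgn}(S_N+Y_N)$. Then (S.3) becomes
$$A_N\,\mathbb EG+\rho\,\mathbb E[S_jG]\to0.\tag{S.4}$$

If $F$ is symmetric, then $\mathbb EG=0$, so $\mathbb E[S_jG]=0$ for all $G$. Lemma S5 then makes $F$ normal, a contradiction.

If $F$ is not symmetric, choose $G_0\in\mathcal G_j$ with $\alpha=\mathbb EG_0\ne0$, and put $\beta=\mathbb E[S_jG_0]$. By (S.4), $A_N\to-\rho\beta/\alpha$.

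The product of three copies of $G_0$, evaluated on disjoint samples, belongs to $\mathcal G_{3j}$. Its mean is $\alpha^3$, and its covariance with $S_{3j}$ is $3\alpha^2\beta$. So (S.4) also gives $A_N\to-3\rho\beta/\alpha$. The two limits agree only if $\beta=0$, and hence $A_N\to0$.

Now (S.4) gives $\mathbb E[S_jG]=0$ for all $j$ and $G$. By Lemma S5, $F$ has a finite, nonzero third moment. Since $\mathbb EY=0$,
$$A_N=\sqrt N\,\mathbb E\Psi_N(Y_N)=\sqrt N\,\Psi_N(0)+o(1).$$
By the Edgeworth expansion, this has a nonzero limit. That contradicts $A_N\to0$.

#### Case II: Case I fails, and $F$ is either asymmetric or symmetric about $0$

Here $|S_N|/\sqrt N\to\infty$ in probability. This follows from (F1) if the variance is infinite. Otherwise the mean is nonzero, and it follows from the law of large numbers.

We construct a statistic $T$ on $\mathbb R^N$ that commutes with all affine maps and for which $\sqrt N\,T$ is tight. Let $\ell=\lceil N\,\mathbb P[X_1\le0]\rceil$. The density is bounded below near zero, so Chebyshev's inequality for binomial counts shows that $\sqrt N X_{(\ell)}$ is tight.

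If $F$ is symmetric about $0$, take $T=T_{1/2}$, which has the required tightness for the same reason. If $F$ is asymmetric, take
$$T(x)=\begin{cases}x_{(\ell)},&O_N(x)=1,\\ x_{(N+1-\ell)},&O_N(x)=-1,\\ \bar x,&O_N(x)=0,\end{cases}$$
where $\bar x$ is the sample mean. This commutes with reflections because $O_N$ changes sign under them. It equals $X_{(\ell)}$ with probability tending to one.

Now $G=\operatorname{sgn}(\bar x-T)$ belongs to $\mathcal G_N$. Both $NT$ and $Y_N$ are negligible compared with $S_N$. Thus $G=\operatorname{sgn}(S_N+Y_N)$ with probability tending to one, which contradicts (S.3).

#### Case III: $F$ is symmetric about $b\ne0$

By reflection, assume $b<0$. Let $E_N=\{S_N+Y_N\ge0\}$. Since $\mathbb EG=0$, equation (S.3) reads
$$\mathbb E[G\mid E_N]=0\qquad(G\in\mathcal G_j,\ j\le N).\tag{S.5}$$

Let $M(s)=\mathbb Ee^{sX_1}\in(0,\infty]$. This function is convex and lower semicontinuous. It tends to infinity as $s\to\infty$, because $\mathbb P[X_1>0]>0$. Let $\lambda$ minimize it on $[0,\infty)$. By convexity, $M\le1$ on $[0,\lambda]$.

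Let $F_\lambda$ be the law with density $e^{\lambda x}f(x)/M(\lambda)$. Write $\mathbb P_\lambda$ and $\mathbb E_\lambda$ for sampling $X_1,\dots,X_N$ from $F_\lambda$. The variables $X_i'$ keep their original law.

Cramér's theorem gives
$$\mathbb P[E_N]\ge\mathbb P[S_N\ge0]\;\mathbb P[X_1>0]^k=M(\lambda)^Ne^{-o(N)}.$$
For any event $A$ determined by $X_1,\dots,X_N$,
$$\mathbb P[A\cap E_N]\le\mathbb E[e^{\lambda S_N};A]\;\mathbb Ee^{\lambda Y_N}\le M(\lambda)^N\,\mathbb P_\lambda[A].$$
Consequently, for such events,
$$\mathbb P_\lambda[A_N']\text{ exponentially small}\quad\Longrightarrow\quad\mathbb P[A_N'\mid E_N]\to0.\tag{S.6}$$
There are three possibilities.

*(a) $\lambda=0$.* Fix a regular $p$. By (S.6), $\mathbb P[T_p<b/2\mid E_N]\to1$.

We claim that the positive part of $Y_N$ is tight conditionally on $E_N$. Exchanging $X_i'$ with $X_1$ preserves the joint law. When $X_i'>X_1$, the exchange does not decrease $S_N+Y_N$, because $c_i^{(N)}\le1$. Therefore, for every $t$,
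$$\mathbb P[X_i'>t\mid E_N]\le\mathbb P[X_1>t\mid E_N].$$
The right side is the conditional expectation of the fraction of $X_1,\dots,X_N$ that exceed $t$. By (S.6) and Hoeffding's inequality, it tends to $\mathbb P[X_1>t]$. This proves the claim.

On $E_N$ we have $S_N/N\ge-Y_N/N$. Hence $S_N/N>b/2>T_p$ with conditional probability tending to one. Taking $G=\operatorname{sgn}(\bar x-T_p)$ contradicts (S.5).

*(b) $\lambda>0$ and $F_\lambda$ is asymmetric.* Let $O_N$ be the statistic of Lemma S4 for the law $F_\lambda$. By (S.6), $\mathbb E[O_N\mid E_N]\to1$, which contradicts (S.5).

*(c) $\lambda>0$ and $F_\lambda$ is symmetric.* The moment generating function of $F_\lambda$ is finite on $[-\lambda,0]$, and so by symmetry on $[-\lambda,\lambda]$. Thus $\lambda$ is an interior minimum of $M$, and $M'(\lambda)=0$. So $F_\lambda$ has mean zero and is symmetric about zero.

It follows that $M(2\lambda)=M(0)=1$, and hence $M\le1$ on $[0,2\lambda]$. The density of $F_\lambda$ is at most $f(-|x|)/M(\lambda)$, so it belongs to $L^{p_0}$. Therefore (F3) applies to the density $g_N$ of $S_N$ under $\mathbb P_\lambda$.

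Put $\chi_N(y)=e^{-\lambda y}\,\mathbb P[Y_N\ge-y]$. Since $\mathbb Ee^{2\lambda Y_N}\le1$, we have $\chi_N(y)\le e^{-\lambda|y|}$. Also, $\chi_N$ converges almost everywhere to $\chi(y)=e^{-\lambda y}\,\mathbb P[Y\ge-y]$.

Fix $G\in\mathcal G_j$. By (S.5) and a change of measure, $\mathbb E_\lambda[G\,\chi_N(S_N)]=0$. Condition on the first $j$ observations, and use their symmetry together with the oddness of $G$. This gives
$$\mathbb E_\lambda\Big[G\int\chi_N(y)\big(g_{N-j}(y-S_j)-g_{N-j}(y+S_j)\big)\,dy\Big]=0.$$
Multiply by $N^{3/2}$ and apply (F3) with dominated convergence:
$$\mathbb E_\lambda[S_jG]\int y\,\chi(y)\,dy=0.$$

The integral is positive. Indeed, Fubini's theorem gives
$$\int y\,\chi(y)\,dy=\lambda^{-2}\,\mathbb Ee^{\lambda Y}-\lambda^{-1}\,\mathbb E[Ye^{\lambda Y}],$$
and $\mathbb E[Ye^{\lambda Y}]\le0$ because $s\mapsto\prod_iM(c_is)$ is nonincreasing on $[0,\lambda]$.

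So $\mathbb E_\lambda[S_jG]=0$ for all $j$ and $G$. By Lemma S5, the symmetric law $F_\lambda$ is normal. Then $F$, which is an exponential tilt of $F_\lambda$, is normal too. This is the final contradiction. ∎

### S3.2 Concentrating the remaining influence

**Proposition B.** *Assume (R), and suppose that $F$ is not normal. There is $k\ge6$, depending only on $F$, with the following property. For every $N\ge r$ and $\delta\in(0,1)$, there is $\epsilon_0>0$ such that*
$$m=(z_1,\dots,z_N,\epsilon,\epsilon,\epsilon,0,\dots,0)\in\mathbb R^{N+k}$$
*is free for all $z\in[\delta,1]^N$ and all $0<\epsilon<\epsilon_0$.*

*Proof.* Relabel the agents so that the three with weight $\epsilon$ have errors $X_1,X_2,X_3$. Let $R_z$ be the weighted sum of the errors of the $N$ agents with weights $z_i$. Put $\psi_z(s)=\mathbb E\operatorname{sgn}(s+R_z)$.

The characteristic function $\prod_i\hat f(z_it)$ of $R_z$ depends continuously on $z$ as an element of $L^1$. This follows from Hölder's inequality and the continuity of dilations in $L^N$. Hence the density $h_z(y)$ of $R_z$ is bounded and jointly continuous in $(z,y)$.

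By (R), $h_z$ dominates a positive multiple of a convolution of indicators of intervals centered at zero. So $h_z(0)>0$. Since $\psi_z'(s)=2h_z(-s)$, compactness gives, uniformly in $z$,
$$c\min(|s|,1)\le\operatorname{sgn}(s)\big(\psi_z(s)-\psi_z(0)\big)\le C\min(|s|,1).\tag{S.7}$$

Split the agents of weight zero into a block $A'$ of size $3$ and a block $D$ of size $2l$, so that $k=6+2l$. Let $A$ be the block of weight $\epsilon$.

Let $\Gamma(x,y)$ be a bounded Borel function on $\mathbb R^3\times\mathbb R^{2l}$. Suppose that it is unchanged by adding a constant to all entries of $x$, or to all entries of $y$. Suppose also that $\Gamma(\alpha x,\alpha y)=\operatorname{sgn}(\alpha)\Gamma(x,y)$. Put $g(x)=\mathbb E\,\Gamma(x,X_D)$. Then
$$\mathbb E\big[\operatorname{sgn}(m\cdot X)\big(\Gamma(X_A,X_D)-\Gamma(X_{A'},X_D)\big)\big]=\operatorname{Cov}\big(\psi_z(\epsilon S_3),g\big),\tag{S.8}$$
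where $g$ stands for $g(X_1,X_2,X_3)$. By Lemma S3, it suffices to choose $l$ and $\Gamma$, depending only on $F$, that make (S.8) nonzero for all $z$ and all small $\epsilon$.

*Finite mean.* By dominated convergence,
$$\epsilon^{-1}\operatorname{Cov}\big(\psi_z(\epsilon S_3),g\big)\to2h_z(0)\operatorname{Cov}(S_3,g)$$
as $\epsilon\to0$, uniformly in $z$. So we need only $\operatorname{Cov}(S_3,g)\ne0$.

Apply Lemma S5(a) with $\kappa=0$ to the centered errors. Since $F$ is not normal, there is a zero-sum $t\in\mathbb R^3$ such that $\operatorname{Cov}(S_3,e^{iV})\ne0$, where $V=t_1X_1+t_2X_2+t_3X_3$.

- If $\operatorname{Cov}(S_3,\sin V)\neq0$, take $\Gamma(x,y)=\sin(t\cdot x/\hat s(y))$.
- Otherwise $\operatorname{Cov}(S_3,\cos V)\ne0$, which forces $F$ to be asymmetric. Take $\Gamma(x,y)=O_{2l}(y)\cos(t\cdot x/\hat s(y))$.

As $l\to\infty$, the function $g(x)$ converges boundedly to $\sin(t\cdot x)$ or $\cos(t\cdot x)$, respectively. A sufficiently large fixed $l$ therefore works.

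*Infinite mean.* Suppose that $\mathbb E|X_1|=\infty$. Take $l=0$, and let $\Gamma=g$ be the sign of the sample mean minus the sample median. Write $Z$ for the median of $X_1,X_2,X_3$, so that $g=\operatorname{sgn}(S_3-3Z)$. By (R), both signs have positive probability, so $|\mathbb Eg|<1$.

On the event $|S_3|>3|Z|$, the variable $g-\mathbb Eg$ has the sign of $S_3$, and its absolute value is at least $1-|\mathbb Eg|$. Off this event, $\min(\epsilon|S_3|,1)\le3\min(\epsilon|Z|,1)$. Hence (S.7) gives
$$\big(\psi_z(\epsilon S_3)-\psi_z(0)\big)(g-\mathbb Eg)\ge c\min(\epsilon|S_3|,1)-C\min(\epsilon|Z|,1).$$
For a random variable $U$, put
$$J_\epsilon(U)=\mathbb E\min(|U|,1/\epsilon)=\int_0^{1/\epsilon}\mathbb P[|U|>x]\,dx.$$
Taking expectations shows that (S.8) is at least $\epsilon\big(cJ_\epsilon(S_3)-CJ_\epsilon(Z)\big)$.

As $\epsilon\to0$, we have $J_\epsilon(X_1)\to\infty$. Choose $K$ with $\mathbb P[|X_2+X_3|\le K]\ge1/2$. Then $J_\epsilon(S_3)\ge\frac12(J_\epsilon(X_1)-K)$. On the other hand, $\mathbb P[|Z|>x]\le3\,\mathbb P[|X_1|>x]^2$, so $J_\epsilon(Z)=o(J_\epsilon(X_1))$.

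Thus (S.8) is positive for all small $\epsilon$, uniformly in $z$. ∎

## S4 Proofs of the results in the main text

**Proof of Theorem 1(1).** Let $w\neq w'$, with $m$ and $v$ as in (S.1). The variable $D=v\cdot X$ is centered normal, because $v$ has zero sum. Write $m\cdot X=A+\gamma D$, where
$$\gamma=\frac{m\cdot v}{|v|^2}=\frac{|w'|^2-|w|^2}{2|v|^2}.$$
Then $A$ is a nondegenerate normal variable independent of $D$. By (S.2), $B(m,v)$ has the sign of $\gamma$. Now apply (S.1). ∎

**Proof of Theorem 1(2).** Take $k$ from Proposition B, and then $N_0\geq r$ from Proposition A. Let $n=N+k$ with $N\ge N_0$. Label the agents so that $w_1'$ is a largest weight of $w'$.

*From $w$ to $u$.* If $w\neq u$, choose $i,j$ with $w_i>1/n>w_j$. Move weight from $i$ to $j$ until one of them has weight $1/n$. This step wins by Lemma S1. After at most $n-1$ such steps we reach $u$.

*From $u$ to a near dictatorship.* Fix $0<\delta<\frac12\min_iw_i'$. Choose $\epsilon>0$ below both $\delta$ and the $\epsilon_0$ of Proposition B. Consider the following path of unnormalized weights.

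1. Keep the first $N$ weights equal to $1$. Move the last $k$ linearly from $(1,\dots,1)$ to $(\epsilon,\epsilon,\epsilon,0,\dots,0)$.
2. Keep the last $k$ weights fixed. Move the first $N$ linearly from $(1,\dots,1)$ to $(1,\delta,\dots,\delta)$.

By Propositions A and B, every point of the path is free, and hence unstable. Normalize the path to have unit sum. It is compact, and instability is an open condition. So for some $\eta\in(0,\delta)$, replacing each point $m$ by $(1-\eta)m+\eta u$ gives a path of unstable networks, all with positive weights.

This path starts at $u$. Its endpoint $w^*$ satisfies $w_i^*<2\delta<w_i'$ for every $i\ge2$. By Lemma S2, there is a chain from $u$ to $w^*$.

*From $w^*$ to $w'$.* For $i=2,\dots,n$ in turn, move the amount $w_i'-w_i^*$ from agent $1$ to agent $i$. Agent $1$ always retains at least $w_1'\ge w_i'$, so every step wins by Lemma S1. The final network is $w'$. ∎

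**Proof of Corollary 2.** If $F$ is normal, all four properties follow from Theorem 1(1), with $C(w)=|w|^2$.

Otherwise, let $n\geq n_0$. Chains in both directions between distinct networks show that every network is beaten and lies on a cycle. They also force $C(w')\le C(w)\le C(w')$ for all $w,w'$, so $C$ is constant. ∎

**Proof of Proposition 3.** By reflection, assume that the errors are positive. Then $B(m,v)=\mathbb E\operatorname{sgn}(v\cdot X)$ for every network $m$.

If $F$ is symmetric, this is zero for every nonzero $v\in\mathbf 1^\perp$, so all networks tie. Otherwise, Lemma S4 gives $\mathbb EO_n>0$ for all large $n$. By Lemma S3, $u$ is then free, and hence unstable. Since $B(m,v)$ does not depend on $m$, every network is unstable. Lemma S2 completes the proof. ∎

**Proof of Proposition 4.** The vectors $e_i-u$ span $\mathbf 1^\perp$ and sum to zero. Their nonnegative combinations therefore exhaust $\mathbf 1^\perp$. A promotion with midpoint $m$ wins with probability at least
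$$\mathbb P[X_1<S_n/n]-\mathbb P[m\cdot X<0].$$
By the strong law of large numbers, the first term tends to $\varphi$.

Both sets of networks in the proposition are convex and relatively open. The construction in Lemma S2 can thus be carried out inside them, using only promotions. It remains to make the second term uniformly small on each set.

For part 1, choose $L$ with $\mathbb E\min(X_1,L)>0$, and put $Z_i=\min(X_i,L)$. Split $Z_i$ into a bounded part and a part with small $L^1$ norm. The weighted sum of the bounded parts has variance $O(\max_im_i)$. Hence
$$\sup_{\max_im_i<\eta}\mathbb E\Big|\sum_im_iZ_i-\mathbb EZ_1\Big|\to0\qquad(\eta\to0).$$
Since $m\cdot X\ge\sum_im_iZ_i$, the second term is uniformly small for small $\eta$. The set is empty unless $n>1/\eta$, so the first term is also close to $\varphi$.

For part 2, write $X_i^\pm$ for the positive and negative parts of $X_i$. Then
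$$m\cdot X\ge\frac\eta n\sum_iX_i^+-\sum_im_iX_i^-.$$
The first expression on the right tends to infinity almost surely. The second has mean $\mathbb EX_1^-<\infty$. By Markov's inequality, $\mathbb P[m\cdot X<0]\to0$ uniformly in $m$. ∎

**Proof of Proposition 5.** The function $G=\operatorname{sgn}(T-\bar x)$ belongs to $\mathcal G_n$. Whenever $T(a)$ is strictly closer to $\theta$ than the simple average, $G(X)\operatorname{sgn}S_n=-1$. Hence $\mathbb E[G\operatorname{sgn}S_n]<0$.

By Lemma S3, there is $v\in\mathbf 1^\perp$ with $B(u,v)<0$. By continuity of $B$ and (S.1), the network $u+tv$ beats $u$ for all small $t>0$. ∎
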